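# THE LIMITS OF EXTRAPOLATION IN THE SMOOTHING OF NONDIFFERENTIABLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing technique of Ben-Tal and Teboulle yields an objective error $O(\varepsilon)$. We determine how far this order can be raised by affine combinations of a fixed number of smoothed minimizers with parameters at least $\varepsilon$. The data are convex with locally Lipschitz gradients, the solution set is nonempty and bounded, and no nondegeneracy is assumed. For the smoothing based on $\sqrt{1+t^2}$, the best order is exactly $11/9$ for a smooth function plus the $\ell_1$-norm of an affine map. It is exactly $10/9$ for a smooth function plus a sum of positive parts of smooth functions. Both orders are attained with the two parameters $\varepsilon$ and $\varepsilon^{1/3}$. Among symmetric kernels whose second derivative is positive and has a tail index, the best orders are $\sqrt5-1$ and $9/8$. For the log-sum-exp smoothing of min-max problems no order above one is attainable, even with $C^\infty$ data.

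## 1. INTRODUCTION

In this paper we ask how much accuracy can be extracted from the solutions of a smoothed problem. Ben-Tal and Teboulle [5] replace an objective $G$, built from the recession function of a convex function $g$, by a smooth objective $G_\varepsilon$. Under their assumption (A), that $g$ majorizes its recession function, they prove that a minimizer $x_\varepsilon$ of $G_\varepsilon$ satisfies

$$0\le G(x_\varepsilon)-\min G\le \varepsilon g(0).\tag{1.1}$$

The curvature of $G_\varepsilon$ grows like $1/\varepsilon$, so one would like a smaller error without a smaller parameter. The classical device is extrapolation from several smoothed minimizers. It gives arbitrarily high orders on sufficiently smooth nondegenerate problems [3, 8]. We find what it can guarantee when degeneracy is allowed.

In Section 2 we describe the problems, the kernels and the critical orders. In Section 3 we show that, for kernels with a power tail, these orders are attained by a two-point rule that does not depend on the data. The two parameters are taken far apart. In Section 4 we prove that no fixed number of points does better, even if parameters and weights are chosen with full knowledge of the problem. The same construction shows that the usual Richardson rules guarantee no positive order. Min-max problems are treated in Section 5.

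We write $t_+=\max(t,0)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$. Unlike the constant in (1.1), our constants may depend on the problem.

## 2. THE EXTRAPOLATION METHOD

We study the problem

$$\text{(P)}\qquad G^*=\min_{x\in\mathbb R^n}\Big\{G(x):=f_0(x)+\sum_{i=1}^m f_i(x)_+\Big\}.$$

The functions $f_0,\dots,f_m$ are convex with locally Lipschitz gradients, and the solution set $X^*$ is nonempty and bounded. We say that (P) is of *affine type* if $f_1,\dots,f_m$ are affine.

A *kernel* is a function $\theta\in C^2(\mathbb R)$ such that $\theta''>0$, $\theta(t)-\theta(-t)=t$, and

$$\text{(A)}\qquad \lim_{t\to-\infty}\theta(t)=0.$$

Then $g(z)=z_0+\sum\theta(z_i)$ majorizes its recession function $z_0+\sum (z_i)_+$. Up to an additive constant in $\theta$, our (A) is the assumption of that name in [5]. Let $x_\varepsilon$ be any solution of

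$$(\mathrm P_\varepsilon)\qquad \min_{x\in\mathbb R^n}\Big\{G_\varepsilon(x):=f_0(x)+\varepsilon\sum_{i=1}^m\theta\big(f_i(x)/\varepsilon\big)\Big\}.$$

Solutions exist because $G_\varepsilon\ge G$ and $G$ is coercive. By (1.1) they stay bounded as $\varepsilon\to0$, and their limit points lie in $X^*$.

For $\delta>\varepsilon$, the *two-point rule* is

$$\bar x=x_\varepsilon+h(x_\varepsilon-x_\delta),\qquad h=\frac{\varepsilon}{\delta-\varepsilon}.\tag{2.1}$$

Richardson's choice is $\delta=2\varepsilon$. The least error obtainable from $k$ points is

$$E_k(\varepsilon)=\inf\Big\{G\Big(\sum_{i=1}^k\alpha_ix_{\delta_i}\Big)-G^*:\ \varepsilon\le\delta_i\le1,\ \alpha_i\in\mathbb R,\ \sum_{i=1}^k\alpha_i=1\Big\}.$$

An order $\omega$ is *attainable* on a class of problems if, for some $k$, every problem in the class has $E_k(\varepsilon)=O(\varepsilon^\omega)$.

The answer depends on the tail of the kernel. We say that $\theta$ has *tail index* $p\in[0,\infty]$ if $\log\theta''(r)/\log r\to-(p+2)$ as $r\to\infty$. It has a *power tail* if moreover $0<p<\infty$ and $\theta''(r)\asymp r^{-p-2}$. Put

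$$a=\frac1{p+2},\qquad \omega_1=1+\min\{a(1-a),\,1-2a\},\qquad \omega_2=1+a(1-2a).\tag{2.2}$$

For a power tail, we shall prove that the largest attainable order is $\omega_1$ on problems of affine type and $\omega_2$ on all problems (P).

We use the positive decreasing functions $\psi(r)=\theta(-r)$ and $\tau(r)=\theta'(-r)$. Note that $\psi'=-\tau$, $\tau'=-\theta''$ and $\tau(0)=1/2$. For a power tail, $\psi(r)\asymp r^{-p}$ and $\tau(r)\asymp r^{-p-1}$ as $r\to\infty$.

**2.1. EXAMPLE.** The kernel $\theta(t)=\frac12(t+\sqrt{1+t^2})$ has a power tail with $p=1$. If $f_1,\dots,f_m$ are affine and $2f_0=f-\sum_{i\ge1} f_i$, then

$$2G=f+\sum_{i=1}^m|f_i|,\qquad 2G_\varepsilon=f+\sum_{i=1}^m\sqrt{f_i^2+\varepsilon^2}.$$

This is the $\ell_1$ smoothing of [5, Example 2.1], with a smooth convex term $f$ added.

**2.2. EXAMPLE.** For $0<p<\infty$, the probability density proportional to $(1+t^2)^{-1-p/2}$ is the second derivative of a kernel with a power tail of index $p$. The kernel $\log(1+e^t)$ has index $\infty$.

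**2.3. REMARK.** Extrapolation along penalty trajectories goes back to Fiacco and McCormick [8]. Jittorntrum and Osborne [10] studied it for barrier methods without strict complementarity, where fractional powers appear. For linear programs the exponential penalty trajectory is asymptotically straight [7].

The closest work is that of Bach [3], on entropic and quadratic smoothing of a smooth function plus a polyhedral one. He obtains order $k$ from $k$ points, assuming enough derivatives, a positive definite Hessian and a constraint qualification. The papers [4, 11] concern a different question, the balance between uniform error and smoothness of a single smoothing.

## 3. ERROR ANALYSIS

In this section we bound the error of (2.1). Fix $x^*\in X^*$ and put $A_i=\nabla f_i(x^*)$. We first select a multiplier, as in the asymptotic analysis of penalty methods [1].

**3.1. LEMMA.** *There are a partition $I\cup J$ of $\{1,\dots,m\}$, signs $\sigma_j$ $(j\in J)$, vectors $d_0,d\in\mathbb R^n$, and $y^*\in[0,1]^m$ with $A_0+\sum y_i^*A_i=0$, such that:*

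*(a) for $i\in I$ we have $f_i(x^*)=0$, $\langle A_i,d\rangle=0$ and $y_i^*=\theta'(z_i^*)$, where $z_i^*=\langle A_i,d_0\rangle$;*

*(b) for $j\in J$ we have $y_j^*=(1+\sigma_j)/2$, and either $\sigma_jf_j(x^*)>0$, or $f_j(x^*)=0$ and $\sigma_j\langle A_j,d\rangle\ge2$.*

**Proof.** Minimizing the directional derivative $G'(x^*;d)$ over $d$ is a linear program with value zero. Its dual solutions are the $y\in[0,1]^m$ with $A_0+\sum y_iA_i=0$ and $y_if_i(x^*)=f_i(x^*)_+$ for all $i$.

Every solvable linear program has a strictly complementary optimal pair [9]. Let $(d,\bar y)$ be such a pair. When $f_i(x^*)=0$, the number $\langle A_i,d\rangle$ is negative, zero or positive according as $\bar y_i=0$, $0<\bar y_i<1$ or $\bar y_i=1$. Set $I=\{i:0<\bar y_i<1\}$ and $y_j^*=\bar y_j$ for $j\notin I$. Scaling $d$ gives (b).

The function $\sum_I(\theta(z_i)-\bar y_iz_i)$ is coercive. It therefore has a minimizer $z^*$ on the range of the map $d_0\mapsto(\langle A_i,d_0\rangle)_{i\in I}$. The optimality condition is $\sum_I(\theta'(z_i^*)-\bar y_i)A_i=0$, so we may take $y_i^*=\theta'(z_i^*)$. □

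Define the nonnegative convex functions

$$D_i(x)=f_i(x)-f_i(x^*)-\langle A_i,x-x^*\rangle,\qquad \Delta=D_0+\sum_{i=1}^m y_i^*D_i,$$

$$H_i(z)=\theta(z)-\theta(z_i^*)-y_i^*(z-z_i^*)\qquad(i\in I).$$

We have $D_i\le C\Delta$ for $i\in I$. Since $f_0+\sum y_i^*f_i=G^*+\Delta$,

$$G-G^*=\Delta+\sum_I\big((f_i)_+-y_i^*f_i\big)+\sum_J(-\sigma_jf_j)_+,\tag{3.1}$$

$$G_\varepsilon-G^*-\varepsilon c_0=\Delta+\varepsilon\sum_IH_i(f_i/\varepsilon)+\varepsilon\sum_J\psi(\sigma_jf_j/\varepsilon),\tag{3.2}$$

where $c_0=\sum_I(\theta(z_i^*)-y_i^*z_i^*)$. Every term on the right of these identities is nonnegative.

A nonnegative function $D$ with locally Lipschitz gradient satisfies, on bounded sets,

$$\|\nabla D(x)\|^2\le CD(x),\qquad D(x')\le C\big(D(x)+\|x'-x\|^2\big).\tag{3.3}$$

The first inequality follows by taking a short gradient step. The second follows from the first and Taylor's formula.

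Write $z_i=f_i(x_\varepsilon)/\varepsilon$. The vector $e(\varepsilon)$ with components

$$e_i(\varepsilon)=\frac{\langle A_i,x_\varepsilon-x^*\rangle}{\varepsilon}-z_i^*=z_i-z_i^*-\frac{D_i(x_\varepsilon)}{\varepsilon}\qquad(i\in I)$$

measures how far the trajectory is from being straight.

**3.2. LEMMA.** *(a) Let $K=K(\varepsilon)\to\infty$ with $\varepsilon K^2\to0$, and put $\rho=\varepsilon K^2+\psi(K)$. Then*

$$\Delta(x_\varepsilon)=O(\varepsilon\rho),\qquad \psi(\sigma_jz_j)=O(\rho)\ \ (j\in J),\qquad z_i\to z_i^*\ \ (i\in I),\qquad e(\varepsilon)\to0.$$

*(b) For a power tail, put $s=\varepsilon^{1-a}$. For small $\varepsilon$ and $j\in J$,*

$$\Delta(x_\varepsilon)=O(s^2),\qquad \sigma_jf_j(x_\varepsilon)\ge cs,\qquad \tau(\sigma_jz_j)=O(s).$$

*Moreover $e(\varepsilon)=O(\varepsilon^{1-2a})$, and $e(\varepsilon)=O(\varepsilon^{1-a})$ for problems of affine type.*

**Proof.** (a) Consider the point $x^*+\varepsilon d_0+\varepsilon Kd$. There $\Delta=O(\varepsilon^2K^2)$ and $f_i/\varepsilon=z_i^*+O(\varepsilon K^2)$ for $i\in I$. Also $\sigma_jf_j/\varepsilon\ge K$ for $j\in J$ and small $\varepsilon$. The right side of (3.2) is thus $O(\varepsilon\rho)$ at this point, hence also at the minimizer $x_\varepsilon$. This bounds each of its terms. Since $H_i$ is strictly convex with minimum at $z_i^*$, all the assertions follow.

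(b) Take $K=\varepsilon^{-a}$, so that $\rho\asymp K^{-p}=\varepsilon^{1-2a}$. Part (a) gives $\Delta(x_\varepsilon)=O(s^2)$ and $\sigma_jz_j\ge cK$, and hence the three displayed bounds.

By (3.2), stationarity at $x_\varepsilon$ reads

$$\nabla\Delta+\sum_I\big(\theta'(z_i)-y_i^*\big)\nabla f_i=\sum_J\tau(\sigma_jz_j)\,\sigma_j\nabla f_j.\tag{3.4}$$

By (3.3), $\nabla\Delta(x_\varepsilon)=O(s)$ and $\nabla f_i(x_\varepsilon)=A_i+O(s)$ for $i\in I$. Therefore $\sum_I(\theta'(z_i)-y_i^*)A_i=O(s)$.

By its definition, $e=e(\varepsilon)$ can be written $e_i=\langle A_i,u\rangle$ with $\|u\|\le C\|e\|$. Taking the inner product with $u$ and using the mean value theorem gives

$$\sum_I\theta''(\tilde z_i)\Big(e_i+\frac{D_i(x_\varepsilon)}{\varepsilon}\Big)e_i\le Cs\|e\|,$$

where $\tilde z_i\to z_i^*$. Hence $\|e\|\le C\big(s+\sum_ID_i(x_\varepsilon)/\varepsilon\big)$. The last sum is $O(\varepsilon^{1-2a})$, and it vanishes for problems of affine type. □

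We can now prove the upper bounds.

**3.3. THEOREM.** *(a) For every kernel there is a choice $\delta=\delta(\varepsilon)$, depending only on the kernel, such that (2.1) satisfies $G(\bar x)-G^*=o(\varepsilon)$ on every problem* (P).

*(b) If the kernel has a power tail and $\delta=\varepsilon^a$, then $G(\bar x)-G^*=O(\varepsilon^{\omega_2})$ on every problem* (P). *On problems of affine type the error is $O(\varepsilon^{\omega_1})$.*

**Proof.** In both parts we shall have $h\sim\varepsilon/\delta\to0$, and $\|\bar x-x_\varepsilon\|=O(h)$. As $(1+h)\varepsilon=h\delta$,

$$f_i(\bar x)=(1+h)\varepsilon\big(e_i(\varepsilon)-e_i(\delta)\big)+D_i(\bar x)\qquad(i\in I).$$

Suppose that

$$\sigma_jf_j(\bar x)\ge0\qquad(j\in J).\tag{3.5}$$

Then (3.1) and (3.3) give

$$G(\bar x)-G^*\le C\big(\Delta(x_\varepsilon)+h^2+\varepsilon\|e(\varepsilon)\|+\varepsilon\|e(\delta)\|\big).\tag{3.6}$$

(a) Use Lemma 3.2(a) with $K=\varepsilon^{-1/4}$. For small $\varepsilon$ we have $\sigma_jz_j\ge Z:=\psi^{-1}(\sqrt\rho)$, and $Z\to\infty$. Take $\delta=\max\{\varepsilon^{1/4},Z^{-1/2}\}$. Then $h=o(\varepsilon Z)$, which gives (3.5). Every term in (3.6) is $o(\varepsilon)$.

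(b) Here $h\sim s$. Substituting Lemma 3.2(b) into (3.6) gives both orders, so it remains to prove (3.5) for small $\varepsilon$.

Suppose that it fails for some $j$ along a sequence $\varepsilon\to0$. We may assume that $x_\varepsilon\to x'$ and $x_\delta\to x''$, both in $X^*$. For $l\in J$ put $\pi_l=\sigma_l\langle\nabla f_l(x'),x''-x'\rangle$. Then

$$0>\sigma_jf_j(\bar x)=\sigma_jf_j(x_\varepsilon)-s\pi_j+o(s).$$

Since $\sigma_jf_j(x_\varepsilon)\ge cs$, we get $\pi_j>0$. We also get $\sigma_jf_j(x_\varepsilon)=O(s)$, whence $\tau(\sigma_jz_j)\ge cs$.

Take the inner product of (3.4) with $x''-x_\varepsilon$. On the right, the term $j$ is at least $cs$. By (3.1), $\sigma_lf_l\ge0$ on the convex set $X^*$. If $f_l(x')=0$, this gives $\pi_l\ge0$, while $\tau(\sigma_lz_l)=O(s)$. If $f_l(x')\neq0$, then $\tau(\sigma_lz_l)=O(\varepsilon^{p+1})=o(s)$. In either case the term $l$ is at least $-o(s)$. The right side is therefore at least $cs-o(s)$.

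On the left, (3.1) gives $\Delta(x'')=0$, so $\langle\nabla\Delta(x_\varepsilon),x''-x_\varepsilon\rangle\le0$. For $i\in I$ it also gives $f_i(x'')=D_i(x'')=0$. Hence $\langle A_i,x''-x^*\rangle=0$ and

$$\langle\nabla f_i(x_\varepsilon),x''-x_\varepsilon\rangle=-\langle A_i,x_\varepsilon-x^*\rangle+O(s)=O(s).$$

As $\theta'(z_i)\to y_i^*$, the left side is at most $o(s)$. This is a contradiction. □

**3.4. EXAMPLE.** For the kernel of Example 2.1 we have $a=1/3$, and the rule becomes

$$\bar x=\frac{x_\varepsilon-\varepsilon^{2/3}\,x_{\varepsilon^{1/3}}}{1-\varepsilon^{2/3}}.$$

Its error is $O(\varepsilon^{11/9})$ on the $\ell_1$ problems of that example, and $O(\varepsilon^{10/9})$ on all problems (P).

## 4. LOWER BOUNDS

We now show that these orders cannot be improved. We prescribe the trajectory first and then obtain the objective by convex interpolation, an approach used for other questions in [6, 12]. We recall the extension theorem that we need.

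**4.1. LEMMA** [2]. *Let $S\subset\mathbb R^n$, $\phi:S\to\mathbb R$ and $\xi:S\to\mathbb R^n$. Suppose that for some $c>0$*

$$\phi(x')-\phi(x)-\langle\xi(x),x'-x\rangle\ge c\|\xi(x')-\xi(x)\|^2\qquad(x,x'\in S).$$

*Then there is a convex function $f$ on $\mathbb R^n$, with Lipschitz gradient, such that $f=\phi$ and $\nabla f=\xi$ on $S$.*

Let $u$ be continuous on $[0,\delta_0]$ and $C^1$ on $(0,\delta_0]$. We say that $u$ is *controlled by* $U(B)$ if

$$\int_{(1-\lambda)B}^B|u'|\le C\lambda U(B)\qquad(0<\lambda\le1,\ 0<B\le\delta_0).$$

For example, if $u'(\delta)=O(\delta^{r-1})$ with $r>0$, then $u$ is controlled by $B^r$.

**4.2. LEMMA.** *Let $X,\xi$ be curves in $\mathbb R^n$, continuous on $[0,\delta_0]$ and $C^1$ on $(0,\delta_0]$, with $X$ injective. Write $\xi=(\zeta,0,\dots,0)+\tilde\xi$, and let $\kappa>0$. Assume that:*

*(i) $\zeta',X_1'\ge0$, $\zeta$ is controlled by $B^{\kappa/2}$, and $\zeta'(r)X_1'(r')\ge cB^{\kappa-2}$ for $r,r'\in[B/2,B]$;*

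*(ii) each $X_i$ is controlled by some $U_i$ and each $\tilde\xi_i$ by some $W_i$, with $W_i=O(B^{\kappa/2})$ and $U_iW_i=o(B^\kappa)$ as $B\to0$.*

*Then, after decreasing $\delta_0$, there is a convex function $f$ with Lipschitz gradient such that $\nabla f(X(\delta))=\xi(\delta)$ on $[0,\delta_0]$.*

**Proof.** Put $\phi(X(\delta))=\int_0^\delta\langle\xi,X'\rangle$. Let $\{\delta,\delta'\}=\{(1-\lambda)B,B\}$. The left side of the condition in Lemma 4.1 is

$$\int_\delta^{\delta'}\langle\xi(r')-\xi(\delta),X'(r')\rangle\,dr'.$$

Whichever of $\delta,\delta'$ is larger, the contribution of $\zeta$ is the integral of $\zeta'(r)X_1'(r')\ge0$ over a triangle. The part of this triangle in $[B/2,B]^2$ has area at least $\lambda^2B^2/8$, so the contribution is at least $c\lambda^2B^\kappa$. The contribution of $\tilde\xi$ is at most $C\lambda^2\sum U_iW_i$ in absolute value, and is absorbed when $\delta_0$ is small. Finally $\|\xi(\delta')-\xi(\delta)\|^2\le C\lambda^2B^\kappa$, so Lemma 4.1 applies. □

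From now on $\delta_0\le e^{-2}$, $\ell=\log(1/\delta)$ and $\chi=1/\ell$. The next lemma provides coordinates that are much larger than $\delta$, yet proportional to $\delta$ over long ranges.

**4.3. LEMMA.** *Let $0<\beta<\gamma<1$. There are $\eta>0$ and a finite family $\mathcal R$ of $C^\infty$ functions on $(0,\delta_0]$ such that:*

*(i) $\delta^{-\beta}\le R(\delta)\le\delta^{\eta-1}$ for every $R\in\mathcal R$;*

*(ii) as a function of $\ell$, each $\log R$ has first derivative in $[0,1]$ and bounded derivatives of every higher order;*

*(iii) for every small $\varepsilon$, some $R\in\mathcal R$ is constant on $[\varepsilon,\varepsilon^\gamma]$.*

**Proof.** Choose $\eta\in(0,1)$ with $\beta':=\beta/(1-\eta)<\gamma$. Let $r(\ell)$ zigzag between the lines $\beta\ell$ and $(1-\eta)\ell$, with slopes alternately $0$ and $1$. We may take its flat pieces to be $[\beta'Q^N,Q^N]$, $N\in\mathbb Z$, for a suitable $Q>1$.

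Choose a positive integer $M$ with $\beta'Q^{2/M}<\gamma$, and consider the functions $Q^{i/M}r(Q^{-i/M}\ell)$ for $0\le i<M$. For large $L$, one of them has a flat piece with right end in $[Q^{1/M}L,Q^{2/M}L]$. That piece contains $[\gamma L-1,L+1]$.

Convolve each function with an even smooth probability density supported in $[-1,1]$. This preserves the two linear bounds. Take the results as the functions $\log R$. □

By (ii), $R$ is nonincreasing and $\delta R$ is nondecreasing in $\delta$.

**4.4. LEMMA.** *Let $t_1,\dots,t_k$ lie in an interval $T\subset[0,1]$, let $b_i\in\mathbb R$, and let $\phi\in C^{k-1}(T)$. Then*

$$\Big|\sum_ib_i\phi(t_i)\Big|\le e^2\,\max_{0\le j<k}\sup_T|\phi^{(j)}|\;\max_{0\le j<k}\Big|\sum_ib_it_i^j\Big|.$$

**Proof.** Replace $\phi$ by its Newton interpolation polynomial. The divided difference of order $j$ is at most $\sup_T|\phi^{(j)}|/j!$ in absolute value. The absolute values of the coefficients of $\prod_{i\le j}(t-t_i)$ sum to at most $2^j$. □

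Given $k$ parameters $\delta_i\in[\varepsilon,\delta_0]$ and weights with sum one, put $\Lambda\phi=\sum\alpha_i\phi(\delta_i)$ and $L=\log(1/\varepsilon)$. Let $[\phi]$ be the largest absolute value on $[\varepsilon,\delta_0]$ of the $\ell$-derivatives of $\phi$ of orders $0,\dots,k-1$. Since $d/d\chi=-\ell^2\,d/d\ell$, Lemma 4.4 gives, for any function $W$,

$$|\Lambda(W\phi)|\le CL^{2k}\,[\phi]\max_{0\le j<k}|\Lambda(W\chi^j)|.\tag{4.1}$$

The constant does not depend on the parameters or the weights. We may now prove the main result.

**4.5. THEOREM.** *Let the kernel have tail index $p\in[0,\infty]$, and let $k\ge2$.*

*(a) For every $\omega>\omega_1$ there is a problem of affine type such that $E_k(\varepsilon)\ge\varepsilon^\omega$ for all small $\varepsilon$.*

*(b) For every $\omega>\omega_2$ there is a problem* (P) *with the same property.*

*The problems depend on the kernel, $k$ and $\omega$. Their data have globally Lipschitz gradients, and their smoothed minimizers are unique.*

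**Proof.** It suffices to treat parameters in $[\varepsilon,\delta_0]$ for some $\delta_0>0$. Indeed, dividing all the $f_i$ by $\delta_0$ replaces $x_\delta$ by $x_{\delta_0\delta}$, and constant factors are absorbed by the strict inequality on $\omega$. In Steps 1–4 we assume $p>0$.

*Step 1: the trajectory.* If $p<\infty$, choose $a<b<\beta<\gamma<1$. Since $b(p+2)>1$, there is $\kappa$ with

$$1+bp<\kappa<\min\{2b(p+1),\,1+\beta p\}.$$

Put $w(\delta)=\delta^{1-b}$. Let $\nu=1+\kappa/2$ in case (a), and $\nu=1+\beta p$ in case (b).

If $p=\infty$, then $\omega_1=\omega_2$ and only (a) needs proof. Choose any $0<\beta<\gamma<1$, and put $\kappa=\nu=2$ and $w(\delta)=\delta-\delta^2$.

In either case there is a finite $q\in(0,p)$ with

$$1+\beta q>\kappa,\qquad \beta(q+1)>\kappa/2.\tag{4.2}$$

The variables are $w$, $t$, $u_j$ and $v^\pm_{Rj}$, where $0\le j<k$ and $R\in\mathcal R$. The curve $X(\delta)$ has coordinates

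$$w(\delta),\qquad t=\delta,\qquad u_j=\delta^\nu\chi^j,\qquad v^\pm_{Rj}=\delta R(\delta)(2\pm\chi^j),\tag{4.3}$$

and $X(0)=0$. The coordinates $v$ will obstruct extrapolation from parameters below $\varepsilon^\gamma$, and the coordinates $u$ will make larger parameters inaccurate. The objective is

$$G=f_0+(-w)_++(-t)_++\sum_j\big(P_j(w)-u_j\big)_++\sum_{R,j,\pm}(-v^\pm_{Rj})_+,$$

with $f_0$ still to be found.

In case (a), $P_j=0$. In case (b), we set, near zero,

$$P_j(w)=(1-b)^j\,|w|^{\nu/(1-b)}\big(\log(1/|w|)\big)^{-j},$$

so that $P_j(w(\delta))=\delta^\nu\chi^j$. As $\nu>\kappa>2(1-b)$, this function is $C^2$ and convex near zero. We extend it to a nonnegative convex function with bounded second derivative.

For any convex $f_0$ the function $G_\delta$ is strictly convex. Indeed, its kernel terms are strictly convex in $(w,t,v)$, and in $u$ when $w$ is fixed. Thus $x_\delta=X(\delta)$ as soon as $\nabla f_0(X(\delta))=\xi(\delta)$, where

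$$\xi_w=\tau\big(w(\delta)/\delta\big)-\tfrac12\sum_jP_j'(w(\delta)),\qquad \xi_t=\tau(1),\qquad \xi_{v^\pm_{Rj}}=\tau\big(R(2\pm\chi^j)\big),$$

and $\xi_{u_j}$ equals $\tau(\delta^{\nu-1}\chi^j)$ in case (a) and $1/2$ in case (b).

*Step 2: existence of $f_0$.* We verify the hypotheses of Lemma 4.2 with $X_1=w$ and $\zeta=\tau(w/\delta)$. For $p<\infty$,

$$\zeta'=\delta^{b(p+1)-1+o(1)},\qquad w'=(1-b)\delta^{-b},$$

and (i) follows from the choice of $\kappa$. For $p=\infty$ both derivatives are $\asymp1$, and (i) again holds.

For (ii), note first that $\xi_t$ is constant. In case (a), $u_j$ is controlled by $B^{1+\kappa/2}$ and $\xi_{u_j}$ by $B^{\kappa/2}$, while $\tilde\xi_w=0$. In case (b), $\xi_{u_j}$ is constant, $w$ is controlled by $B^{1-b}$, and $\tilde\xi_w$ by $B^{\nu-1+b}\le B^{\kappa/2}$. The nonzero products are $B^{1+\kappa}$ and $B^\nu$ respectively, and both are $o(B^\kappa)$.

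It remains to treat a coordinate $v=v^\pm_{Rj}$. Since $\theta''(r)\le r^{-q-2}$ for large $r$,

$$|\xi_v'|\le R^{-q-2}\big(3|R'|+R(\chi^j)'\big),\qquad |v'|\le3(\delta R)'+\delta R\,(\chi^j)'.$$

Hence $\xi_v$ is controlled by $R(B)^{-q-1}$ and $v$ by $BR(B)$. For $\lambda\le1/2$ this follows from $|R'|\le R/\delta$, $(\delta R)'\le R$ and $(\chi^j)'\le k/\delta$. For $\lambda>1/2$, integrate over $(0,B]$, using the monotonicity of $R$, $\delta R$ and $\chi$. By (4.2),

$$R(B)^{-q-1}\le B^{\kappa/2},\qquad BR(B)^{-q}\le B^{1+\beta q}=o(B^\kappa).$$

Lemma 4.2 now gives $f_0$.

Using $f_0(x)\ge f_0(0)+\langle\xi(0),x\rangle$ and $P_j\ge0$, we obtain

$$G(x)-G(0)\ge c\Big(|t|+\sum_j|u_j|+\sum_{R,j,\pm}(-v^\pm_{Rj})_+\Big).\tag{4.4}$$

So the origin is optimal. Adding $(\|x\|-r)_+^2$ to $f_0$, with $r$ large, makes $X^*$ bounded and preserves the trajectory and (4.4).

*Step 3: the coordinates $v$.* Let $E$ be the error of $\sum\alpha_iX(\delta_i)$. Choose $R\in\mathcal R$ constant on $[\varepsilon,\varepsilon^\gamma]$, and put $\mu(\delta)=\delta R(\delta)/R(\varepsilon)$. By (4.4), $\Lambda\big(\mu(2\pm\chi^j)\big)\ge-CE/R(\varepsilon)$ for both signs. Therefore

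$$|\Lambda(\mu\chi^j)|\le2|\Lambda\mu|+CE/R(\varepsilon)\qquad(0\le j<k).$$

Since $\mu\ge\mu(\varepsilon)=\varepsilon$, Lemma 4.3(ii) gives $[1/\mu]\le C/\varepsilon$. Apply (4.1) with $W=\mu$ and $\phi=1/\mu$. As $\Lambda1=1$,

$$\varepsilon\le CL^{2k}\big(|\Lambda\mu|+E/R(\varepsilon)\big).\tag{4.5}$$

*Step 4: the coordinates $t$ and $u$.* By (4.4), $|\Lambda\delta|\le CE$ and $|\Lambda(\delta^\nu\chi^j)|\le CE$. Write $\delta-\mu=\delta^\nu\phi$, where

$$\phi=\delta^{1-\nu}\big(1-R(\delta)/R(\varepsilon)\big).$$

This function vanishes on $[\varepsilon,\varepsilon^\gamma]$, and $R(\delta)\le R(\varepsilon)$. Hence $[\phi]\le C\varepsilon^{-\gamma(\nu-1)}$. Now (4.1) gives $|\Lambda\mu|\le CL^{2k}\varepsilon^{-\gamma(\nu-1)}E$, and (4.5) yields

$$E\ge cL^{-4k}\varepsilon^{1+\gamma(\nu-1)}.$$

Let $\gamma\downarrow a$. For $p<\infty$ we have $\kappa\to2-2a$, so the exponent tends to $1+a(1-a)$ in case (a) and to $1+a(1-2a)$ in case (b). For $p=\infty$ it tends to $1$.

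*Step 5: the order $2-2a$.* It remains to prove (a) for $\omega>2-2a$ and $0\le p<\infty$. This also covers (b) for $p=0$.

Choose $b\in(a,1)$ and put $w_j(\delta)=\delta^{1-b}\chi^j$ for $0\le j<k$. Define even functions $\Phi_j$ near zero by $\Phi_j(0)=0$ and $\Phi_j'(w_j(\delta))=\tau(w_j(\delta)/\delta)$. For small $\delta$,

$$0<\Phi_j''(w_j(\delta))=\delta^{b(p+2)-1+o(1)}\to0,\qquad \Phi_j(w_j(\delta))=\delta^{1+bp+o(1)}.$$

Extend each $\Phi_j$ to an even convex function with Lipschitz derivative. The objective $G=\sum_j\big(\Phi_j(w_j)+(-w_j)_+\big)$ has the unique minimizer $0$, and its smoothed minimizers are $(w_j(\delta))_j$.

By (4.1) with $W=\delta^{1-b}$ and $\phi=1/W$, some $j$ has $|\Lambda w_j|\ge cL^{-2k}\varepsilon^{1-b}$. The error is therefore at least $\varepsilon^{1+bp+o(1)}$. Finally, $1+bp\to2-2a$ as $b\downarrow a$. □

The usual rules, whose parameters have fixed ratios, can be much worse than no extrapolation.

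**4.6. COROLLARY.** *Let the kernel have tail index $p\in(0,\infty]$, and let $k\ge2$ and $\omega>0$. There is a problem of affine type on which every rule $\sum_{i=1}^k\alpha_ix_{r_i\varepsilon}$, with fixed $r_i\ge1$, $\sum\alpha_i=1$ and $\sum\alpha_ir_i=0$, has error at least $\varepsilon^\omega$ for all small $\varepsilon$.*

**Proof.** Use Steps 1–3 with $\beta>1-\omega$. For small $\varepsilon$ all the parameters lie in $[\varepsilon,\varepsilon^\gamma]$, so $\Lambda\mu=\Lambda\delta=0$. By (4.5), $E\ge cL^{-2k}\varepsilon R(\varepsilon)\ge cL^{-2k}\varepsilon^{1-\beta}$. □

**4.7. EXAMPLE.** Theorems 3.3 and 4.5 give the following largest attainable orders for the kernels of Section 2.

| Kernel | Affine type | All problems (P) |
|---|---|---|
| $\frac12(t+\sqrt{1+t^2})$ | $11/9$ | $10/9$ |
| $\log(1+e^t)$ | $1$ | $1$ |
| Best kernel with a tail index | $\sqrt5-1$ | $9/8$ |

The last row is obtained by maximizing (2.2) over $0\le a\le1/2$. The maxima are reached by the kernels of Example 2.2 with $p=(\sqrt5-1)/2$ and $p=2$ respectively.

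**4.8. REMARK.** For $0<p<\infty$ these orders are sharp for data with Lipschitz gradients. We do not determine the best orders for smoother data.

## 5. MIN-MAX PROBLEMS

The other principal example of [5] is

$$G(x)=\max_{1\le i\le m}f_i(x),\qquad G_\varepsilon(x)=\varepsilon\log\sum_{i=1}^me^{f_i(x)/\varepsilon}.$$

With $E_k$ defined as before, (1.1) gives $E_k(\varepsilon)\le\varepsilon\log m$. This order is optimal however smooth the data are.

**5.1. THEOREM.** *For every $k\ge2$ and $\omega>1$ there is a min-max problem with convex $C^\infty$ data, a nonempty bounded solution set and unique smoothed minimizers, such that $E_k(\varepsilon)\ge\varepsilon^\omega$ for all small $\varepsilon$.*

**Proof.** As before, it suffices to treat parameters in $[\varepsilon,\delta_0]$. Choose $0<\beta<\gamma<1$ with $1+k\gamma<\omega$. Let $X(\delta)$ have coordinates $t=\delta$, $u_j=\delta^{2+j}$ for $0\le j<k$, and $v^\pm_{Rj}$ as in (4.3). We seek an objective

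$$G(x)=\max\{f(x),\ f(x)-x_1,\ \dots,\ f(x)-x_n\}.$$

For convex $f$ its smoothing is strictly convex. The minimizer is $X(\delta)$ provided that $\nabla f(X(\delta))=\xi(\delta)$, where

$$\xi_i(\delta)=\frac{e^{-X_i(\delta)/\delta}}{S(\delta)},\qquad S(\delta)=1+\sum_ie^{-X_i(\delta)/\delta}.$$

Let $\mathcal U$ and $\mathcal V$ index the coordinates $u$ and $v$. For $i\in\mathcal V$ we have $\xi_i\le\exp(-\delta^{-\beta})$. Moreover each $X_i^{(r)}$ and each $\xi_i^{(r)}/\xi_i$ is bounded by a power of $1/\delta$. So the terms containing such an exponential extend smoothly by zero to $\delta\le0$. With this convention, $\xi$ and $\phi(\delta)=\int_0^\delta\langle\xi,X'\rangle$ are $C^\infty$ near zero. Since $S'(0)=-1$, we have $\xi_t'(0)>0$.

Put $d_i=x_i-X_i(t)$ and define, near the origin,

$$f(x)=\Big[\phi(t)+\sum_{\mathcal U}\big(\xi_i(t)d_i+Md_i^2\big)\Big]+\sum_{\mathcal V}\xi_i(t)\big(d_i+d_i^2\big).$$

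This function is $C^\infty$, and differentiation gives $\nabla f(X(\delta))=\xi(\delta)$.

We check that $f$ is convex near the origin. The bracket depends only on $(t,u)$. At the origin its Hessian has the diagonal blocks $\xi_t'(0)$ and $2M\,\mathrm{Id}$, and the mixed entries $\xi_i'(0)$. It is thus positive definite for large $M$. A term $T=\xi_i(t)(d_i+d_i^2)$ of the last sum vanishes for $t\le0$. For $t>0$, writing $v=x_i$, we have

$$T_{vv}=2\xi_i>0,\qquad |T_{tt}|+|T_{tv}|\le C\xi_it^{-C}.$$

So $T_{tt}-T_{tv}^2/T_{vv}\to0$ as $t\downarrow0$, uniformly for bounded $v$. The Hessian of the bracket absorbs these terms, and $f$ is convex on some ball $\|x\|<4r$.

Take a convex $C^\infty$ radial function $\Theta$ that vanishes for $\|x\|\le r$ and has positive definite Hessian elsewhere. Take a smooth cutoff $\Psi$ equal to $1$ for $\|x\|\le2r$ and to $0$ for $\|x\|\ge3r$. For large $N$ the function $\Psi f+N\Theta$ is convex on $\mathbb R^n$. Replace $f$ by $\Psi f+(N+1)\Theta$, and decrease $\delta_0$ so that $\|X(\delta)\|<r$.

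With $z=\max\{0,-x_1,\dots,-x_n\}$, convexity gives

$$G(x)-G(0)\ge\frac{z}{S(0)}+\sum_i\xi_i(0)(x_i+z)+\Theta(x).$$

All terms on the right are nonnegative, and $\xi_i(0)>0$ for the coordinates $t$ and $u$. Hence the origin is optimal, the solution set is bounded, and (4.4) holds. Step 3 of the previous proof therefore gives (4.5).

Finally, write $\delta-\mu=\delta^2\varphi$ with $\varphi=\delta^{-1}(1-R(\delta)/R(\varepsilon))$. This function vanishes on $[\varepsilon,\varepsilon^\gamma]$, and its $\delta$-derivatives of order less than $k$ are $O(\varepsilon^{-k\gamma})$. By (4.4), $|\Lambda\delta|\le CE$ and $|\Lambda(\delta^{2+j})|\le CE$. Lemma 4.4, applied in the variable $\delta$, gives $|\Lambda\mu|\le C\varepsilon^{-k\gamma}E$. With (4.5) we conclude that $E\ge cL^{-2k}\varepsilon^{1+k\gamma}$. □

## REFERENCES

[1] **Auslender, A., Cominetti, R., Haddou, M.**, Asymptotic analysis for penalty and barrier methods in convex and linear programming, Math. Oper. Res., **22** (1997), 43-62.

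[2] **Azagra, D., Mudarra, C.**, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl., **446** (2017), 1167-1182.

[3] **Bach, F.**, On the effectiveness of Richardson extrapolation in data science, SIAM J. Math. Data Sci., **3** (2021), 1251-1277.

[4] **Beck, A., Teboulle, M.**, Smoothing and first order methods: a unified framework, SIAM J. Optim., **22** (2012), 557-580.

[5] **Ben-Tal, A., Teboulle, M.**, A smoothing technique for nondifferentiable optimization problems, in Optimization (S. Dolecki, ed.), Lecture Notes in Mathematics **1405**, Springer, 1989, 1-11.

[6] **Bolte, J., Pauwels, E.**, Curiosities and counterexamples in smooth convex optimization, Math. Program., **195** (2022), 553-603.

[7] **Cominetti, R., San Martín, J.**, Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Program., **67** (1994), 169-187.

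[8] **Fiacco, A.V., McCormick, G.P.**, Nonlinear Programming: Sequential Unconstrained Minimization Techniques, Wiley, New York, 1968.

[9] **Goldman, A.J., Tucker, A.W.**, Theory of linear programming, in Linear Inequalities and Related Systems, Princeton University Press, 1956, 53-97.

[10] **Jittorntrum, K., Osborne, M.R.**, Trajectory analysis and extrapolation in barrier function methods, J. Austral. Math. Soc. Ser. B, **20** (1978), 352-369.

[11] **Samakhoana, T., Grimmer, B.**, The optimal smoothings of sublinear functions and convex cones, arXiv:2508.06681, 2025.

[12] **Taylor, A.B., Hendrickx, J.M., Glineur, F.**, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program., **161** (2017), 307-345.
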